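\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\RR{\mathbb{R}}
\def\LL{\mathcal{L}}
\def\DD{\mathcal{D}}
\def\ER{\exists\mathbb{R}}
\def\AR{\forall\mathbb{R}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wsup}{WSup}
\DeclareMathOperator{\winf}{WInf}
\DeclareMathOperator{\wmax}{WMax}
\DeclareMathOperator{\wmin}{WMin}

\begin{document}

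\title{The Complexity of Strong Duality for Convex Quadratic Vector Problems: Lagrange and Fenchel-Lagrange Duals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinh and Long gave regularity conditions under which a convex vector problem is in stable strong duality with its Lagrange and Fenchel-Lagrange duals. We ask whether such conditions can be refined to a checkable criterion for strong duality itself. Our problems have $m$ convex quadratic objectives, ordered componentwise, $k$ convex quadratic constraints, rational data, and a given rational feasible point. Stable strong duality is then decidable in polynomial time. In contrast, when $m$ is part of the input, deciding strong duality is polynomial-time equivalent to Edmonds' problem on symbolic determinants if $k=1$, and is complete for the universal theory of the reals for every $k\ge2$. It is coNP-complete for every fixed $m\ge2$ when $k$ is arbitrary and at most one constraint is not affine. It takes polynomial time when $m$ and $k$ are both fixed. These lower bounds hold for objectives whose Hessians have condition number at most $11$. The same construction shows that, for real data and strongly convex objectives, the possible sets of weights without a Lagrange multiplier are exactly the relatively open semialgebraic subsets of the simplex.

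\medskip\noindent
{\bf Keywords}\quad Vector optimization $\cdot$ strong duality $\cdot$ stable strong duality $\cdot$ regularity conditions $\cdot$ theory of the reals $\cdot$ identity testing

\noindent
{\bf Mathematics Subject Classification}\quad 49N15 $\cdot$ 68Q17 $\cdot$ 90C25 $\cdot$ 90C29 $\cdot$ 90C46 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

The subject of this paper is the vector optimization problem
\[
({\rm QVP})\qquad \winf\{F(x):\ x\in\RR^n,\ G(x)\in-\RR^k_+\},
\]
where the components of $F=(f_1,\dots,f_m)$ and $G=(g_1,\dots,g_k)$ are convex polynomials of degree at most two, and the weak infimum is taken with respect to $K=\RR^m_+$. We assume that a feasible point is given and, after a translation, that it is the origin.

Conjugate duality for vector problems has been developed in \cite{Tan,BGW,DGLL,DL2}, among other works. Dinh and Long \cite{DL} derive eight Lagrange and Fenchel-Lagrange duals, with operators as dual variables, from four perturbation mappings. They give seven regularity conditions $(C_1)$--$(C_7)$ for a convex perturbation mapping. Each of them yields \emph{stable} strong duality, that is, strong duality for $F-L$ for every linear operator $L$ \cite[Theorems 4.3 and 4.4]{DL}. So these conditions miss every problem whose strong duality is not stable. The exact characterization in \cite[Theorem 4.2]{DL} has a version for a single $L$, but it is an identity between epigraphs and comes with no means of verification. Can the regularity conditions be improved to a criterion that is necessary, sufficient, and checkable?

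The scalar theory suggests that they can. For one strongly convex objective, a Karush-Kuhn-Tucker (KKT) pair is an exact certificate. Failure of Slater's condition can be repaired by finding the constraints that are active on the whole feasible set \cite{AK,BBZ}. For semidefinite systems, Ramana \cite{Ram} found an exact dual of polynomial size, and Pataki \cite{Pat} found short certificates, in the real number model, both for strong duality under all linear objectives and for its failure.

We show that for vector problems the answer is negative, unless standard complexity classes coincide. There are three contributions.

First, we determine the complexity of deciding strong duality for (QVP) with rational data in the following cases (Theorems \ref{th:easy}--\ref{th:AR}). The answers are the same for all eight duals.
\begin{center}
\begin{tabular}{l|l|l}
objectives & constraints & deciding strong duality\\ \hline
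$m$ fixed & $k$ fixed & polynomial time\\
$m=1$ & any number, at most one not affine & polynomial time\\
$m\ge2$ fixed & any number, at most one not affine & coNP-complete\\
any number & $k=1$ & equivalent to Edmonds' problem\\
any number & $k\ge2$ fixed, or any number & $\AR$-complete
\end{tabular}
\end{center}
Here $\AR$ is the class of the universal theory of the reals. The last lower bound needs only the two constraints
\begin{equation}\label{two}
u^2\le0,\qquad -u\le0
\end{equation}
on one coordinate $u$, so all of the difficulty lies in the objectives. Consequently, unless $\ER=\AR$, strong duality is not characterized by the existence of a point that satisfies an efficiently constructible system of polynomial inequalities (Corollary \ref{co:test}). We do not classify the case where $m$ is fixed, $k$ is unbounded and several constraints are not affine. There we obtain only membership in $\AR$ and, for $m\ge2$, coNP-hardness.

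Second, stable strong duality is decidable in polynomial time for all $m$ and $k$. Thus, for (QVP), the conditions of \cite{DL} can be improved to an exact and efficient test for the stable property. The obstruction appears when stability is dropped.

Third, we prove an unconditional counterpart. For strongly convex objectives with real coefficients, the weights whose scalarization has no Lagrange multiplier can form any relatively open semialgebraic subset of the simplex, and no other set (Theorem \ref{th:univ}).

The closest earlier lower bound known to us is due to Disser and Skutella \cite{DS}. They show that it is NP-hard to decide whether the solution of a parametric linear program ever uses a given variable. Our result for two objectives is a strongly convex relative of theirs. The last two rows of the table need another mechanism, because with one or two constraints there are no exponentially many active sets to exploit. We supply it in Theorem \ref{th:real}: the minimizer of a weighted sum of strongly convex quadratics can evaluate a determinant in the weights exactly, up to a positive factor. Representations of arbitrary polynomials by symmetric pencils are known \cite{HMV}, but those pencils are in general indefinite. Quadratic programs have also been used to simulate piecewise linear circuits approximately \cite{FGHS}. To get definiteness and exactness together we use the classical device of dilating a contraction to an isometry.

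Section 2 recalls the duals and proves the realization theorem. Section 3 characterizes strong and stable strong duality and describes the possible failure sets. Section 4 contains the complexity results. Section 5 draws consequences for regularity conditions, duality gaps and dual solutions. Three technical proofs are in the Appendix.

\section{Preliminaries, First Results, and a Realization Theorem}

\subsection{Preliminaries}

Put $X=\RR^n$, $Y=\RR^m$, $Z=\RR^k$ and $\Delta=\{\lambda\in\RR^m_+:\sum_i\lambda_i=1\}$. Inequalities between vectors are componentwise, and norms are Euclidean. We denote by $e_i$ the unit vectors and by $\mathbf 1\in Y$ the vector of ones. We write $\lambda F=\sum_i\lambda_if_i$ and $\mu G=\sum_j\mu_jg_j$. Let
\[
A=\{x:G(x)\le0\}\ni0,\qquad U=F(A)+\inte K,\qquad v(\lambda)=\inf_A\lambda F .
\]
The set $U$ is open and convex.

$\bullet$ {\it Weak infima.} For a nonempty $B\subset Y$ one has $\winf B=\bd(B+\inte K)$, unless $B+\inte K=Y$, in which case $\winf B=\{-\infty_Y\}$. Further, $\wsup B=-\winf(-B)$, $\wmin B=B\cap\winf B$ and $\wmax B=B\cap\wsup B$. If $U'=B+\inte K\neq Y$, then $Y$ is the disjoint union of $U'$, $\bd U'$ and $\bd U'-\inte K$. See \cite[Proposition 2.1 and Remark 2.1]{DL}.

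$\bullet$ {\it The eight duals.} (QVP) is the problem of \cite[Section 5]{DL} with no composite term and no set constraint. For $T\in\LL(Z,Y)$ and $L'\in\LL(X,Y)$ put
\begin{align*}
B_T&=\{F(x)+Tz:\ x\in X,\ z\ge G(x)\},\\
B_{L',T}&=\{F(x')-L'(x'-x)+Tz:\ x,x'\in X,\ z\ge G(x)\}.
\end{align*}
Then $F(A)\subset B_T\subset B_{L',T}$. Each dual has the form
\[
({\rm D})\qquad\wsup\ \bigcup_B\winf B .
\]
In the Lagrange dual, $B$ runs through the sets $B_T$. In the first Fenchel-Lagrange dual it runs through the sets $B_{L',T}$. In the other two, the ranges of one or two further arbitrary operators from $\LL(X,Y)$ are added to $B_{L',T}$. The four \emph{loose} duals require in addition that $T$ have nonnegative entries. (The restriction to $\LL_\Phi$ in \cite{DL} discards only sets with $\winf B=\{-\infty_Y\}$.) From now on (D) is any one of the eight.

\emph{Strong duality} means $\winf({\rm QVP})=\wmax({\rm D})$. It is \emph{stable} if it holds with $F-L$ in place of $F$ for every $L\in\LL(X,Y)$. Up to a shift of $L'$, this is the definition in \cite{DL}. A dual variable is a \emph{solution} of (D) if its set $\winf B$ meets $\wsup({\rm D})$.

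Let $\DD=Y\cap\bigcup_B\winf B$ be the set of \emph{dual values}. For a set $U'\ne Y$ as above,
\begin{equation}\label{front}
\bd U'\subset\DD\subset Y\setminus U'\quad\Longrightarrow\quad\wsup({\rm D})=\wmax({\rm D})=\bd U' .
\end{equation}
Indeed, the decomposition of $Y$ gives $\DD-\inte K=\bd U'-\inte K$, and this set has boundary $\bd U'$. Since every $B$ contains $F(A)$, we always have $\DD\cap U=\emptyset$. Hence
\begin{equation}\label{sd}
\text{strong duality holds}\quad\Longleftrightarrow\quad\bd U\subset\DD .
\end{equation}
This includes the case $U=Y$, where both optimal values are $\{-\infty_Y\}$.

$\bullet$ {\it Complexity classes.} In algorithmic statements the data are rational and written in binary, and reductions are polynomial-time many-one reductions. The class $\ER$ consists of the problems that reduce to deciding existential sentences about polynomial equations and inequalities over $\RR$. It contains NP, and $\AR$ consists of the complements of its members. \emph{Edmonds' problem} \cite{Edm} asks, for square matrices $M_1,\dots,M_m$, whether $\det(\sum_i\lambda_iM_i)$ is the zero polynomial.

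$\bullet$ {\it Known results.} We use the following facts.
\begin{itemize}
\item[(F1)] A convex quadratic that is bounded below on a nonempty set given by finitely many convex quadratic inequalities attains its infimum there \cite{LZ}.
\item[(F2)] A convex program on a finite-dimensional space, with real-valued functions and finite optimal value, has a Lagrange multiplier if some feasible point satisfies all non-affine inequalities strictly \cite[Theorem 28.2]{Roc}.
\item[(F3)] The infimum of a convex quadratic over a polyhedron can be computed exactly in polynomial time \cite{KTK}.
\item[(F4)] First-order sentences over $\RR$ with a fixed number of variables and densely encoded polynomials can be decided in polynomial time \cite{BPR}.
\item[(F5)] The determinant of an $r\times r$ matrix can be written, in time polynomial in $r$, as a product of rectangular matrices whose entries are integer affine functions of its entries \cite{MV}.
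\end{itemize}
When using (F4), note that a determinant whose entries are affine in a fixed number of variables can be expanded in polynomial time by interpolation.

\subsection{The Linearized Feasible Set}

This subsection adapts the equality-set technique of \cite{AK,BBZ}. Write $g_j(x)=x^\top Q_jx+b_j^\top x+g_j(0)$ with $Q_j$ positive semidefinite, and put
\[
J=\{j:\ g_j=0\text{ on }A\},\qquad N=\bigcap_{j\in J}\ker Q_j .
\]
Let $\hat g_j(x)=b_j^\top x$ for $j\in J$ and $\hat g_j=g_j$ for $j\notin J$. With $\hat G=(\hat g_1,\dots,\hat g_k)$, define
\[
\hat A=\{x:\hat G(x)\le0\},\qquad\hat U=F(\hat A)+\inte K,\qquad\hat v(\lambda)=\inf_{\hat A}\lambda F .
\]
If $j\in J$ and $x\in A$, then $g_j(tx)=0$ for $t\in[0,1]$, so $Q_jx=0$ and $b_j^\top x=0$. Thus $A\subset N$. Moreover $\hat G\le G$, and the two mappings have the same values and derivatives at points of $N$. Hence $A=\hat A\cap N$. By averaging, there is $x^\circ\in A$ with $g_j(x^\circ)<0$ for all $j\notin J$. So (F2) applies to the system $\hat G\le0$, both on $X$ and on $N$.

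\begin{lemma}\label{le:J}
The set $J$ can be computed, and the equality $\hat A=A$ can be decided, in polynomial time.
\end{lemma}

\begin{proof}
We enlarge a set $J'\subset J$, initially empty. Let
\[
E=\{x:\ Q_jx=0,\ b_j^\top x=0\ (j\in J')\}\supset A,\qquad I=\{j\notin J':\ g_j(0)=0\}.
\]
Suppose some $d\in E$ has $b_j^\top d<0$ for all $j\in I$. For small $\varepsilon>0$ the point $\varepsilon d$ is then feasible and satisfies all constraints outside $J'$ strictly, so $J=J'$. Otherwise Gordan's theorem gives a nonzero $\mu\in\RR^I_+$ with $\sum_j\mu_jb_j\perp E$. For $x\in A$ and $j\in I$ we have $b_j^\top x\le g_j(x)\le0$, so $\supp\mu\subset J$. We add $\supp\mu$ to $J'$ and repeat. There are at most $k+1$ rounds of linear programming.

Next, $\hat A=A$ if and only if $\hat A\subset N$. The cone $\Gamma=\{d:b_j^\top d\le0\ (j\in J)\}$ contains $\hat A$, and $x^\circ+\varepsilon d\in\hat A$ for $d\in\Gamma$ and small $\varepsilon>0$. So $\hat A\subset N$ if and only if $\Gamma\subset N$. This is again tested by linear programming.
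\end{proof}

If $v(\lambda)$ is finite, a \emph{multiplier} for $\lambda$ is a vector $\mu\ge0$ with $\lambda F+\mu G\ge v(\lambda)$ on $X$. Equivalently, $\mu$ satisfies the KKT conditions at a minimizer of $\lambda F$ on $A$, which exists by (F1). The \emph{failure set} of (QVP) is
\[
\Omega=\{\lambda\in\Delta:\ v(\lambda)\text{ is finite and }\lambda\text{ has no multiplier}\}.
\]

\begin{lemma}\label{le:omega}
$\Omega=\{\lambda\in\Delta:\hat v(\lambda)<v(\lambda)\}$.
\end{lemma}

\begin{proof}
We have $\hat v\le v$ and may assume that $v(\lambda)$ is finite. If $\hat v(\lambda)=v(\lambda)$, then (F2) gives $\mu\ge0$ with $\lambda F+\mu\hat G\ge v(\lambda)$. As $G\ge\hat G$, this $\mu$ is a multiplier.

Conversely, let $\mu$ be a multiplier and let $\bar x$ minimize $\lambda F$ on $A$. At $\bar x$ the function $\lambda F+\mu G$ has value $v(\lambda)$ and gradient $0$. Since $\bar x\in N$, the same holds for the convex function $\lambda F+\mu\hat G$. Hence $\hat v(\lambda)\ge v(\lambda)$.
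\end{proof}

\subsection{A Realization Theorem}

For a vector $\xi$, let $\xi^+$ and $\xi^-$ be its componentwise positive and negative parts.

\begin{definition}
A \emph{scheme} starts from the state $\xi=1\in\RR$ and applies finitely many steps of the following kinds:
\[
\text{(lin)}\ \ \xi\mapsto V\xi,\qquad\text{(mul)}\ \ \xi\mapsto(\xi,\lambda_i\xi),\qquad\text{(split)}\ \ \xi\mapsto(\xi^+,\xi^-).
\]
The constant matrix $V$ and the index $i$ may change from step to step. The last state must be a number $\varphi(\lambda)$, and we say that the scheme \emph{computes} $\varphi\colon\Delta\to\RR$. If the matrices are rational, the \emph{size} of the scheme is their total bit length plus the sum of the dimensions of all states.
\end{definition}

\begin{remark}\label{re:scheme}
A scheme can multiply its state by a matrix $V_0+\sum_i\lambda_iV_i$. It forms $(\xi,\eta)=(\xi,V_0\xi)$, adds each $\lambda_iV_i\xi$ to $\eta$ by a (mul) step and a (lin) step, and discards $\xi$. Hence every polynomial is computed without (split) steps. The size is polynomial for rational polynomials of bounded degree and, by (F5), for $\det(\sum_i\lambda_iM_i)$. A (split) step and a (lin) step append to the state the positive part of one of its coordinates. This gives absolute values, maxima and minima.
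\end{remark}

\begin{theorem}[Realization theorem]\label{th:real}
Let a scheme compute $\varphi$. Then there are a cone $C=\{x\in\RR^{n'}:x_\iota\ge0\ (\iota\in I)\}$ and quadratics $f_1,\dots,f_m$ in $(x,u)\in\RR^{n'}\times\RR$ with the following properties.

$\rm(i)$ All eigenvalues of the Hessians of the $f_i$ lie in $[1,11]$.

$\rm(ii)$ For $\lambda\in\Delta$, the minimizer $x(\lambda)$ of $\lambda F(\cdot,0)$ on $C$ satisfies
\[
\partial_u(\lambda F)(x(\lambda),0)=\alpha(\lambda)\varphi(\lambda)\quad\text{with }\alpha(\lambda)>0 .
\]

$\rm(iii)$ With the constraints $-x_\iota\le0$ $(\iota\in I)$ and $u^2\le0$, the failure set is $\{\varphi\ne0\}$. If the constraint $-u\le0$ is added, it is $\{\varphi<0\}$.

\noindent
If there is no {\rm(split)} step, then $I=\emptyset$. If the scheme is rational, then the data are rational and computable in time polynomial in $m$ and the size of the scheme.
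\end{theorem}

\begin{proof}
{\it Step 1.} We modify each step so that it multiplies all norms by the same factor. To the state $\xi$ we attach an auxiliary vector $\zeta$ of even dimension, initially of dimension $0$. Let $R$ denote a block diagonal matrix of plane rotations by a right angle, so that
\[
\|\zeta+tR\zeta\|^2=(1+t^2)\|\zeta\|^2\qquad(t\in\RR).
\]

For a (lin) step, choose an integer $c>\|V\|$ and a matrix $V'$ with an even number of rows such that $V^\top V+V'^\top V'=c^2\,{\rm Id}$. If $V$ is rational, a rational $V'$ is found in polynomial time as follows. Gaussian elimination gives $c^2\,{\rm Id}-V^\top V=\sum_\nu\delta_\nu l_\nu l_\nu^\top$ with rational vectors $l_\nu$ and positive rationals $\delta_\nu$. A fraction $a/b=ab/b^2$ is a sum of at most $2+2\log_2(ab)$ rational squares, by the binary expansion of $ab$. Each square $t^2$ in $\delta_\nu$ gives a row $t\,l_\nu^\top$ of $V'$, and a zero row is added if needed.

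Number the steps $j=1,\dots,d$. According to the kind of step $j$, define a linear map by
\[
W_j(\lambda)(\xi;\zeta)=
\begin{cases}
(c^{-1}V\xi;\ c^{-1}V'\xi,\ \zeta)&\text{for (lin)},\\[2pt]
\frac12(\xi,\ \lambda_i\xi;\ \zeta+\lambda_iR\zeta)&\text{for (mul)},\\[2pt]
\frac12(\xi,\ -\xi;\ \zeta)&\text{for (split)}.
\end{cases}
\]
The semicolon separates the new state from the new auxiliary vector. The latter grows only by the rows of the matrices $V'$, so all dimensions remain polynomial.

For a (split) step let $C_j$ be the cone of vectors whose state part is nonnegative. For the other steps let $C_j$ be the whole target space. Let $\Pi_j$ be the metric projection onto $C_j$. The map $W_j(\lambda)$ is affine in $\lambda$ and has norm at most $1$ for $\lambda\in\Delta$. Moreover,
\begin{equation}\label{conf}
\|\Pi_jW_j(\lambda)w\|^2=s_j\|w\|^2\quad\text{for all }w,
\end{equation}
where $s_j$ equals $1$, $(1+\lambda_i^2)/4$ and $1/4$ in the three cases. On the state part, $\Pi_jW_j(\lambda)$ acts as a positive multiple of step $j$.

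{\it Step 2.} Let $x=(x^1,\dots,x^d)$, $C=C_1\times\dots\times C_d$, $x^0=1$, and
\[
q(x;\lambda)=\sum_{j=1}^d\Big(3\|x^j\|^2-2\langle x^j,W_j(\lambda)x^{j-1}\rangle\Big).
\]
Since $\|W_j(\lambda)\|\le1$, the quadratic part of $q(\cdot;\lambda)$ lies between $\|x\|^2$ and $5\|x\|^2$. Put $\rho_{d+1}=0$ and, for $j=d,\dots,1$,
\[
\beta_j=\frac1{3-\rho_{j+1}},\qquad\rho_j=\beta_js_j .
\]
By induction $0<\beta_j\le\frac12$ and $0<\rho_j\le\frac12$.

We claim that minimizing the terms $j,\dots,d$ of $q$ over $C_j\times\dots\times C_d$ gives $-\rho_j\|x^{j-1}\|^2$. Assume this for $j+1$. It remains to minimize
\[
\beta_j^{-1}\|x^j\|^2-2\langle x^j,W_j(\lambda)x^{j-1}\rangle
\]
over the cone $C_j$. The minimizer is
\begin{equation}\label{rec}
x^j=\beta_j\Pi_jW_j(\lambda)x^{j-1},
\end{equation}
and the minimum is $-\beta_j\|\Pi_jW_j(\lambda)x^{j-1}\|^2$. By \eqref{conf} this equals $-\rho_j\|x^{j-1}\|^2$, as claimed.

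So the minimizer $x(\lambda)$ of $q(\cdot;\lambda)$ on $C$ obeys \eqref{rec} for all $j$. All steps of a scheme are positively homogeneous. Hence the state part of $x^j(\lambda)$ is a positive multiple of the $j$th state of the scheme. If $a(x)$ denotes the state coordinate of $x^d$, then $a(x(\lambda))=\alpha(\lambda)\varphi(\lambda)$ with $\alpha(\lambda)>0$.

{\it Step 3.} Define
\[
f_i(x,u)=q(x;e_i)+u\,a(x)+u^2 .
\]
The quadratic part of $f_i$ lies between $\frac12\|(x,u)\|^2$ and $\frac{11}2\|(x,u)\|^2$, which gives (i). As $q$ is affine in $\lambda$, we have $\lambda F(x,u)=q(x;\lambda)+u\,a(x)+u^2$ for $\lambda\in\Delta$. This gives (ii).

In both problems of (iii) the minimizer of $\lambda F$ is $(x(\lambda),0)$. The KKT conditions for $x$ can be met because $C$ is polyhedral. The constraint $u^2\le0$ has gradient zero at the minimizer. So the condition for $u$ is $a(x(\lambda))=0$ in the first problem. In the second it says that $a(x(\lambda))$ equals the nonnegative multiplier of $-u\le0$. This proves (iii).
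\end{proof}

\section{Dual Values and Failure Sets}

\subsection{Characterizations of Strong and Stable Strong Duality}

\begin{proposition}\label{pr:point}
A point $y\in\bd U$ is a dual value if and only if $\lambda^\top y=v(\lambda)$ for some $\lambda\in\Delta\setminus\Omega$.
\end{proposition}

\begin{proof}
Let $y\in\bd U\cap\DD$. Every set $B$ contains some $B_T$, so $y\notin B_T+\inte K$ for some $T$. The last set is open and convex. Separation gives $\lambda\in\Delta$ such that, with $\mu=T^\top\lambda$,
\[
\lambda F(x)+\mu^\top z\ge\lambda^\top y\quad\text{whenever }z\ge G(x).
\]
This forces $\mu\ge0$ and $v(\lambda)\ge\lambda^\top y$. Since $y\in\cl U$, we get $v(\lambda)=\lambda^\top y$. So $\mu$ is a multiplier for $\lambda$.

Conversely, let $\lambda^\top y=v(\lambda)$, let $\mu$ be a multiplier, and let $\bar x$ minimize $\lambda F$ on $A$. Put $a=\nabla(\lambda F)(\bar x)=-\nabla(\mu G)(\bar x)$, $T=\mathbf 1\mu^\top$ and $L'=\mathbf 1a^\top$. The entries of $T$ are nonnegative. Every point $b=F(x')-L'(x'-x)+Tz$ of $B_{L',T}$ satisfies
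\[
\lambda^\top b\ge[\lambda F(x')-a^\top x']+[\mu G(x)+a^\top x]\ge\lambda F(\bar x)+\mu G(\bar x)=\lambda^\top y .
\]
Thus $y\notin B_{L',T}+\inte K$. As $y\in\cl U$, it belongs to both $\winf B_T$ and $\winf B_{L',T}$. Taking any further operators to be zero, we get $y\in\DD$ for each of the eight duals.
\end{proof}

\begin{theorem}[Characterizations of strong duality]\label{th:char}
Consider the statements:

$\rm(a)$ strong duality holds for $({\rm QVP})-({\rm D})$;

$\rm(b)$ $\hat U=U$;

$\rm(c)$ $\Omega=\emptyset$;

$\rm(d)$ stable strong duality holds for $({\rm QVP})-({\rm D})$;

$\rm(e)$ $\hat A=A$.

\noindent Then $[\rm(a)\Leftrightarrow(b)\Leftrightarrow(c)]$ and $[\rm(d)\Leftrightarrow(e)]$.
\end{theorem}

\begin{proof}
$[\rm(a)\Rightarrow(b)]$ Let $y\in\bd U$. By \eqref{sd}, Proposition \ref{pr:point} and Lemma \ref{le:omega}, there is $\lambda\in\Delta$ with $\lambda^\top y=\hat v(\lambda)$. Hence $y\notin\hat U$. So the connected set $\hat U$ contains the nonempty open set $U$ and misses its boundary. Therefore $\hat U=U$.

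$[\rm(b)\Rightarrow(c)]$ If $\hat U=U$, then $\hat v=v$ on $\Delta$, and Lemma \ref{le:omega} applies.

$[\rm(c)\Rightarrow(a)]$ Every $y\in\bd U$ has a supporting weight $\lambda\in\Delta$, for which $\lambda^\top y=v(\lambda)$. Apply Proposition \ref{pr:point} and \eqref{sd}.

$[\rm(e)\Rightarrow(d)]$ The sets $A$ and $\hat A$ do not depend on $F$, so (b) holds for every $F-L$.

$[\rm(d)\Rightarrow(e)]$ Suppose $\hat x\in\hat A\setminus A$, and let $\bar x$ be its projection onto $A$. Choose $L$ so that every component of $F-L$ has gradient $\bar x-\hat x$ at $\bar x$. Then $\bar x$ minimizes every $\lambda(F-L)$ on $A$. It does not do so on $\hat A$, where $\hat x-\bar x$ is a feasible descent direction. Thus (c) fails for $F-L$.
\end{proof}

\begin{example}
Let $f_1=x^2-2x+ux+u^2$ and $f_2=x^2+2\theta x+ux+u^2$ on $\RR^2$, with the constraints \eqref{two}. Then $A=\{u=0\}$ and $\hat A=\{u\ge0\}$, so strong duality is never stable. The minimizer of $\lambda F$ on $A$ is $(\lambda_1-\theta\lambda_2,0)$, and $\Omega=\{\lambda_1<\theta\lambda_2\}$. Strong duality holds exactly when $\theta\le0$.
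\end{example}

\subsection{The Possible Failure Sets}

If the objectives are strongly convex, each $\lambda F$ has a unique minimizer on $A$, which depends continuously on $\lambda\in\Delta$. Let $y(\lambda)$ be its image under $F$. By separation, $y(\Delta)=\wmin F(A)$. This parametrization is studied in \cite{HHIKT} for unconstrained problems.

\begin{theorem}[Universality of failure sets]\label{th:univ}
A set $\Omega_0\subset\Delta$ is the failure set of a problem {\rm(QVP)} with real data and strongly convex objectives if and only if it is semialgebraic and relatively open in $\Delta$.

In that case the problem can be chosen so that only one constraint is not affine, $y(\cdot)$ is a homeomorphism of $\Delta$ onto $\wmin F(A)$, and $y(\lambda)$ is a dual value exactly when $\lambda\notin\Omega_0$.
\end{theorem}

\begin{proof}
For strongly convex objectives, $v$ and $\hat v$ are finite and concave on a neighborhood of $\Delta$ in $\RR^m$, hence continuous on $\Delta$. They are semialgebraic by the Tarski-Seidenberg theorem. Necessity now follows from Lemma \ref{le:omega}.

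For sufficiency, apply the finiteness theorem \cite[Theorem 2.7.2]{BCR} to the open semialgebraic set $\RR^m\setminus(\Delta\setminus\Omega_0)$. It gives finitely many polynomials $p_{rs}$ with
\[
\Omega_0=\Delta\cap\bigcup_r\bigcap_s\{p_{rs}>0\}=\{\lambda\in\Delta:\varphi(\lambda)\ne0\},\qquad\varphi=\sum_r\prod_sp_{rs}^+ .
\]
A scheme can multiply a coordinate $w\ge0$ by $p_{rs}^+$, because $wp_{rs}^+=(wp_{rs})^+$. So a scheme computes $\varphi$, and Theorem \ref{th:real} gives a problem with failure set $\Omega_0$.

Introduce a free variable $t\in\RR^m$ and add $\|t-e_i\|^2$ to $f_i$. This does not change the failure set, and the minimizer for $\lambda$ has $t=\lambda$. If $\lambda'\in\Delta$ and $\lambda'^\top y(\lambda)=v(\lambda')$, then $\lambda$ and $\lambda'$ have the same minimizer, so $\lambda'=\lambda$. Thus $y(\cdot)$ is injective, and by compactness it is a homeomorphism. The last assertion follows from Proposition \ref{pr:point}.
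\end{proof}

\section{The Complexity of Strong Duality for (QVP)}

Let SD be the problem of deciding whether strong duality holds for an instance of (QVP) with rational data and $G(0)\le0$. By Theorem \ref{th:char}, SD asks whether $\Omega=\emptyset$, whichever dual is used. All lower bounds in this section come from Theorem \ref{th:real}, so they hold for objectives whose Hessians have their eigenvalues in $[1,11]$.

\begin{theorem}[Tractable cases]\label{th:easy}
The following can be decided in polynomial time:

$\rm(i)$ stable strong duality, for arbitrary $m$ and $k$;

$\rm(ii)$ strong duality, if $m=1$ and at most one constraint is not affine;

$\rm(iii)$ strong duality, if $m$ and $k$ are fixed.
\end{theorem}

\begin{proof}
(i) Combine Theorem \ref{th:char} and Lemma \ref{le:J}.

(ii) If $J$ contains no index of a non-affine constraint, then $\hat A=A$. Otherwise $\hat A$ and $A=\hat A\cap N$ are explicit polyhedra, and we compare $v(1)$ with $\hat v(1)$ by (F3).

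(iii) For $E\in\{N,X\}$ let $\Lambda_E$ be the set of $(\lambda,\mu,r)\in\Delta\times\RR^k_+\times\RR$ such that $\lambda F+\mu\hat G-r\ge0$ on $E$. By (F2), $v(\lambda)\ge r$ if and only if $(\lambda,\mu,r)\in\Lambda_N$ for some $\mu$. The same holds for $\hat v$ and $\Lambda_X$. So $\Omega=\emptyset$ is expressed by
\[
\forall\lambda,\mu,r\ \ \exists\mu':\qquad(\lambda,\mu,r)\in\Lambda_N\ \Longrightarrow\ (\lambda,\mu',r)\in\Lambda_X .
\]
A quadratic on $E$ is nonnegative if and only if the symmetric matrix $M$ of its homogenization is positive semidefinite. This holds if and only if all coefficients of $\det(t\,{\rm Id}+M)$, as a polynomial in $t$, are nonnegative. Here $M$ is linear in $(\lambda,\mu,r)$. The sentence has $m+2k+1$ variables, and (F4) applies.
\end{proof}

\begin{theorem}[A fixed number of objectives]\label{th:coNP}
Fix $m\ge2$. For problems with at most one non-affine constraint, {\rm SD} is {\rm coNP}-complete. It remains so when the constraints are $u^2\le0$ and nonnegativity of some variables.
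\end{theorem}

\begin{proof}
Membership is proved in Appendix \ref{ap:coNP}. For hardness, take a 3-CNF formula in $r$ Boolean variables. Put
\[
w_1=\lambda_1-\lambda_2,\qquad w_{j+1}=1-2|w_j|\quad(1\le j<r).
\]
Give the $j$th variable the value $w_j$ and its negation the value $-w_j$. Let
\[
\varphi(\lambda)=\Big(\min_{\text{clauses}}\ \max_{\text{literals of the clause}}\ \text{value of the literal}\Big)^+ .
\]
By Remark \ref{re:scheme}, a scheme of polynomial size computes $\varphi$. It keeps the constant $1$ as one coordinate of its state.

If $\varphi(\lambda)\neq0$, then declaring the $j$th variable true when $w_j>0$ satisfies the formula. Conversely, every $w\in(-1,1)$ has a preimage in $(-1,0)$ and a preimage in $(0,1)$ under $t\mapsto1-2|t|$. Choosing $w_r,w_{r-1},\dots,w_1$ in this order, we realize any pattern of strict signs by some $\lambda\in\Delta$. A satisfying assignment therefore gives $\varphi(\lambda)>0$.

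So the first problem of Theorem \ref{th:real}(iii) has $\Omega=\emptyset$ if and only if the formula is unsatisfiable.
\end{proof}

\begin{theorem}[One constraint]\label{th:Edm}
For $k=1$ and arbitrary $m$, {\rm SD} and Edmonds' problem reduce to each other.
\end{theorem}

\begin{proof}
By Remark \ref{re:scheme}, $\varphi(\lambda)=\det(\sum_i\lambda_iM_i)$ is computed by a scheme of polynomial size without (split) steps. Theorem \ref{th:real} gives a problem with the single constraint $u^2\le0$ and failure set $\{\varphi\ne0\}$. Since $\varphi$ is homogeneous, it vanishes on $\Delta$ if and only if it is the zero polynomial. The opposite reduction is given in Appendix \ref{ap:Edm}.
\end{proof}

For two constraints we start from the problem ETR-INV. It asks whether a system of equations of the forms $x_a=1$, $x_a+x_b=x_c$ and $x_ax_b=1$ has a solution in $[\frac12,2]^r$, and it is $\ER$-complete \cite{AAM}. We need to pass to a single strict inequality. The idea for doing so is taken from Schaefer and \v Stefankovi\v c \cite{SS}.

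\begin{lemma}\label{le:quartic}
From an instance of {\rm ETR-INV} one can compute in polynomial time a number $m$ and rational polynomials $h\ge0$ and $p$ on $\RR^m$, of degree at most four, for which the following are equivalent:

$(\alpha)$ the instance has a solution;

$(\beta)$ $h$ has a zero in $\Delta$;

$(\gamma)$ $p$ takes a negative value on $\Delta$.
\end{lemma}

\begin{proof}
See Appendix \ref{ap:quartic}.
\end{proof}

\begin{theorem}[Two or more constraints]\label{th:AR}
{\rm SD} is $\AR$-complete. With $m$ arbitrary, it remains so for each fixed $k\ge2$, and for problems whose only constraints are \eqref{two}.
\end{theorem}

\begin{proof}
By Lemma \ref{le:omega}, (F1) and (F2), we have $\Omega\ne\emptyset$ if and only if there are $\lambda\in\Delta$, $\bar x\in A$, $\hat x\in\hat A$ and $\mu\ge0$ with
\[
\mu\hat G(\bar x)=0,\qquad\nabla(\lambda F+\mu\hat G)(\bar x)\perp N,\qquad\lambda F(\hat x)<\lambda F(\bar x).
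\]
The first two conditions certify that $\bar x$ minimizes $\lambda F$ on $A=\hat A\cap N$. By Lemma \ref{le:J}, this existential sentence can be written down in polynomial time. Hence SD belongs to $\AR$.

For hardness, apply Theorem \ref{th:real} to the polynomial $p$ of Lemma \ref{le:quartic}, computed without (split) steps. We obtain a problem with the constraints \eqref{two} and failure set $\{p<0\}$. Strong duality holds if and only if the instance of ETR-INV has no solution. For $k>2$, repeat a constraint.
\end{proof}

\section{Consequences: Regularity Conditions, Duality Gaps, and Dual Solutions}

\subsection{Regularity Conditions}

By an \emph{existential condition} we mean a polynomial-time map that assigns to each instance an existential sentence over $\RR$. Slater's condition is an example. For $m=1$ the existence of a KKT pair is another, and it characterizes strong duality when the objective is strongly convex.

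\begin{corollary}[Limits of regularity conditions]\label{co:test}
Consider problems with strongly convex objectives.

$\rm(i)$ If an existential condition is necessary and sufficient for strong duality of the problems with constraints \eqref{two}, then $\ER=\AR$.

$\rm(ii)$ If strong duality for $m=2$ is characterized by certificates of polynomial length that can be verified in polynomial time, then ${\rm NP}={\rm coNP}$.
\end{corollary}

\begin{proof}
In (i), Theorem \ref{th:AR} gives $\AR\subset\ER$. In (ii), Theorem \ref{th:coNP} gives ${\rm coNP}\subset{\rm NP}$. Taking complements gives the reverse inclusions.
\end{proof}

\begin{remark}
For $k=1$, Theorem \ref{th:Edm} gives a randomized polynomial-time test: evaluate a determinant at a random point \cite{Lov}. By the work of Kabanets and Impagliazzo \cite{KI}, a deterministic polynomial-time test would imply that ${\rm NEXP}\not\subset{\rm P/poly}$ or that the permanent has no arithmetic formulas of polynomial size.
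\end{remark}

\subsection{Duality Gaps}

Strong duality includes dual attainment. The lower bounds persist without this requirement if one second-order cone constraint is allowed. The duals are defined by the same formulas.

\begin{corollary}[Zero duality gap]
In either problem of Theorem \ref{th:real}{\rm(iii)}, introduce a variable $w$ that does not enter $F$, and replace $u^2\le0$ by
\[
\sqrt{u^2+w^2}-w\le0 .
\]
The new pair $({\rm P}')-({\rm D}')$ satisfies $\winf({\rm P}')=\wsup({\rm D}')$ if and only if strong duality holds for the old pair. Hence, for such problems, deciding this equality is {\rm coNP}-hard with two objectives, at least as hard as Edmonds' problem with one constraint, and $\AR$-hard with two constraints.
\end{corollary}

\begin{proof}
Let $A,\hat A,U,\hat U$ refer to the old problem. The set $\hat A$ is obtained by deleting $u^2\le0$, and $\hat U\neq Y$ by strong convexity. The new feasible set is $A\times\RR_+$, so $\winf({\rm P}')=\bd U$.

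Let $j$ be the index of the new constraint. Its left-hand side tends to $0$ as $w\to\infty$. So, for $(x,u)\in\hat A$ and $\varepsilon>0$, the new set $B_T$ contains $F(x,u)+\varepsilon Te_j$. Hence $\hat U\subset B_T+\inte K$, and no dual value of $({\rm D}')$ lies in $\hat U$.

The problem with $u^2\le0$ deleted has only affine constraints, so strong duality holds for it by Theorem \ref{th:char}. Extending its dual variables by zero shows that every point of $\bd\hat U$ is a dual value of $({\rm D}')$. By \eqref{front}, $\wsup({\rm D}')=\bd\hat U$. This equals $\bd U$ if and only if $\hat U=U$, and Theorem \ref{th:char} completes the proof.
\end{proof}

\subsection{Dual Solutions under Slater's Condition}

Even for regular problems, the solutions of (D) are hard to recognize.

\begin{corollary}[Recognizing a dual solution]
Consider problems with arbitrarily many strongly convex quadratic objectives and the single constraint $u\le0$. They satisfy Slater's condition and stable strong duality. It is $\ER$-hard to decide whether $T=0$ is a solution of the Lagrange dual.
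\end{corollary}

\begin{proof}
Here $\hat A=A$, so stable strong duality holds and $\wsup({\rm D})=\bd U$. Thus $T=0$ is a solution if and only if $\bd(F(X)+\inte K)$ meets $\bd U$. This happens if and only if the unconstrained minimizer of some $\lambda F$, $\lambda\in\Delta$, is feasible. Indeed, the image of such a minimizer is a common point. Conversely, a weight supporting $F(X)+\inte K$ at a common point $y$ satisfies $\inf_X\lambda F=\lambda^\top y\ge v(\lambda)$.

Take the objectives of Theorem \ref{th:real} for $\varphi=-h$, with $h$ from Lemma \ref{le:quartic} and $I=\emptyset$. The function $u\mapsto\min_x\lambda F(x,u)$ is a strongly convex quadratic with derivative $-\alpha(\lambda)h(\lambda)$ at $0$. Its minimizer is nonpositive exactly when $h(\lambda)=0$. So $T=0$ is a solution if and only if the instance of ETR-INV is solvable.
\end{proof}

\appendix
\section*{Appendix}

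\section{Proof of Membership in Theorem \ref{th:coNP}}\label{ap:coNP}

We give a certificate for $\Omega\neq\emptyset$. As in Theorem \ref{th:easy}(ii), we may assume that $\hat A$ and $A=\{x:Mx\le b\}$ are explicit polyhedra. Let $\lambda\in\Omega$. A point $x$ minimizes $\lambda F$ on $A$ if and only if there are $s$ and $\mu$ with
\begin{equation}\label{kkt}
Mx+s=b,\qquad\nabla(\lambda F)(x)+M^\top\mu=0,\qquad s,\mu\ge0,\qquad s^\top\mu=0 .
\end{equation}
Write $x=x'-x''$ and $\omega=(x',x'',s,\mu)\ge0$. The first two equations form a linear system for $\omega$ whose coefficients are affine in $\lambda$.

Start from a solution of \eqref{kkt}, which exists by (F1). By Carath\'eodory's theorem, the linear system has a nonnegative solution whose support is contained in the original support and indexes linearly independent columns. This solution still satisfies $s^\top\mu=0$. It is given by Cramer's rule for some nonsingular square submatrix.

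The resulting $x$ does not minimize $\lambda F$ on $\hat A$. The cone of feasible directions of $\hat A$ at $x$ is generated by rational vectors of polynomial bit length. So one of them, $d$, satisfies $\nabla(\lambda F)(x)^\top d<0$.

The certificate consists of $d$ and the row and column indices of the submatrix. The verifier computes $\omega$ as a rational function of $\lambda$. It then decides whether there is $\lambda\in\Delta$ such that
\begin{itemize}
\item the submatrix is nonsingular and \eqref{kkt} holds;
\item $\hat g_j(x)<0$ for every $j$ with $b_j^\top d>0$;
\item $\nabla(\lambda F)(x)^\top d<0$.
\end{itemize}
This sentence has $m$ variables, so it is decided in polynomial time by (F4). Any such $\lambda$ satisfies $\hat v(\lambda)<v(\lambda)$. \qed

\section{Proof of the Reduction to Edmonds' Problem in Theorem \ref{th:Edm}}\label{ap:Edm}

Whenever the answer is found directly below, the reduction outputs a fixed instance with that answer. If $J=\emptyset$, then $\hat A=A$ and strong duality holds. Otherwise $g_1\ge0=g_1(0)$ on $X$, so $b_1=0$, $\hat A=X$ and $A=N$.

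Write $\nabla f_i(x)=H_ix+c_i$, $H(\lambda)=\sum_i\lambda_iH_i$ and $c(\lambda)=\sum_i\lambda_ic_i$. For $I\subset\{1,\dots,m\}$ put
\[
E_I=\bigcap_{i\in I}\ker H_i,\qquad P_I=\{\lambda\in\Delta:\ \supp\lambda\subset I,\ c(\lambda)\perp N\cap E_I\}.
\]

$(\alpha)$ We first locate the weights with finite value. Since $\ker H(\lambda)=E_{\supp\lambda}$, the value $v(\lambda)$ is finite if and only if $\lambda\in P_{\supp\lambda}$. Such a weight lies in $P_I$ for every $I\supset\supp\lambda$.

Start with $I=\{1,\dots,m\}$. Using linear programming, replace $I$ by the union of the supports of the points of $P_I$, until $I$ stops changing. Throughout, $P_I$ contains all weights with finite value. If $P_I$ becomes empty, then $\Omega=\emptyset$. Otherwise, at the end, every $\lambda\in\ri P_I$ has support $I$, and so has finite value.

$(\beta)$ It suffices to test $\hat v=v$ on $\ri P_I$. Indeed, suppose this equality holds, and let $v(\lambda)$ be finite. Take $\lambda^\circ\in\ri P_I$ and put $\lambda_t=(1-t)\lambda+t\lambda^\circ$. Since $\hat v$ is upper semicontinuous and $v$ is concave,
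\[
\hat v(\lambda)\ge\limsup_{t\downarrow0}\hat v(\lambda_t)=\limsup_{t\downarrow0}v(\lambda_t)\ge v(\lambda).
\]

$(\gamma)$ Compute a basis of $\lin P_I$ by linear programming, and test whether $c(\lambda)\perp E_I$ on this space. If not, then $\hat v(\lambda)=-\infty$ for some $\lambda\in\ri P_I$, and strong duality fails.

Otherwise let $\Pi$ and $\Theta$ be the orthogonal projectors onto $E_I$ and $(N+E_I)^\perp$. Put $\tilde H(\lambda)=H(\lambda)+(\sum_i\lambda_i)\Pi$. For $\lambda\in\ri P_I$ this matrix is positive definite, and the minimizers of $\lambda F$ on $X$ form the set $-\tilde H(\lambda)^{-1}c(\lambda)+E_I$. By (F1), $\hat v(\lambda)=v(\lambda)$ if and only if this set meets $N$, that is, $\Theta\tilde H(\lambda)^{-1}c(\lambda)=0$. A Schur complement computation gives
\[
\det\begin{pmatrix}\tilde H(\lambda)&0&c(\lambda)\\-\Theta&\tilde H(\lambda)&0\\0&c(\lambda)^\top&0\end{pmatrix}
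=-\big(\det\tilde H(\lambda)\big)^2\,\big\|\Theta\tilde H(\lambda)^{-1}c(\lambda)\big\|^2 .
\]
The block matrix is linear in $\lambda$. Its determinant is homogeneous, so it vanishes on $\ri P_I$ if and only if it vanishes on $\lin P_I$. Expressing $\lambda$ in the basis of $\lin P_I$ gives the required instance of Edmonds' problem. \qed

\section{Proof of Lemma \ref{le:quartic}}\label{ap:quartic}

Let $\Sigma_\nu=\{t\in\RR^\nu_+:\sum_it_i\le1\}$. We use the bound of Jeronimo and Perrucci \cite{JP}. If an integer polynomial of degree $d$, with coefficients of bit size at most $\tau$, is positive on $\Sigma_\nu$, then its minimum there is at least $2^{-(\tau+1)d^{\nu+1}}d^{-(\nu+1)d^{\nu+1}}$.

Put $\nu=2r$. Substitute $x_a=\frac12+3rt_a$ in the instance, and add the equations $2r(t_a+t_{r+a})=1$ for $a=1,\dots,r$. Let $h(t)$ be $16$ times the sum of the squared residuals of all equations. This is an integer polynomial of degree at most four. Its zeros in $\Sigma_\nu$ correspond to the solutions of the instance, and they have coordinate sum $\frac12$. Let $\tau$ bound the bit size of its coefficients, and put $\ell=\tau+4\nu+5$. If $h$ has no zero in $\Sigma_\nu$, then
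\begin{equation}\label{gap}
h\ge2^{-(\tau+2\nu+3)4^{\nu+1}}\ge2^{-2^\ell}\quad\text{on }\Sigma_\nu .
\end{equation}

Let $m=\nu+\ell+1$. Identify $\Delta$ with $\Sigma_{\nu+\ell}$ by dropping the last coordinate, and write its points as $(t,s)$. Then $(\alpha)\Leftrightarrow(\beta)$. Put $y_0=\frac18$, $y_j=s_j/4\in[0,\frac14]$ for $1\le j\le\ell$, and
\[
p(t,s)=h(t)+\sum_{j=1}^\ell(y_j-y_{j-1}^2)^2-y_\ell^4 .
\]

$[(\beta)\Rightarrow(\gamma)]$ Let $h(t)=0$, and take $y_j=8^{-2^j}$. Then $\sum_js_j<\frac12$, so $(t,s)\in\Sigma_{\nu+\ell}$. At this point $p=-y_\ell^4<0$.

$[(\gamma)\Rightarrow(\beta)]$ Let $p(t,s)<0$. Then $y_\ell>0$, $h(t)<y_\ell^4$, and $y_j<y_{j-1}^2+y_\ell^2$ for $1\le j\le\ell$. Suppose $y_{j-1}\le y_\ell$ for one of these $j$. Then $y_j<2y_\ell^2<y_\ell$, and repeating this argument leads to $y_\ell<y_\ell$. So $y_\ell<y_{j-1}$, and hence $2y_j<(2y_{j-1})^2$, for all $1\le j\le\ell$. It follows that $2y_\ell<4^{-2^\ell}$ and $h(t)<2^{-2^\ell}$. By \eqref{gap}, $h$ has a zero in $\Sigma_\nu$. \qed

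\end{document}
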